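# Unbiased Contractive Divergences Cannot Avoid Wasserstein: A Sharp Barrier for Multivariate Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss for distributional reinforcement learning should have unbiased gradients under one-sample bootstrapping, and it should make the Bellman operator contract. Debes and Tuytelaars asked whether, for vector returns with matrix discounts, a divergence can do both while escaping the statistical and computational cost of the Wasserstein distance. We show that it cannot, unless it is exponentially insensitive already in one dimension. Our main result is structural. Any divergence with the two properties that controls $W_1$ for laws on a single line segment also controls $W_1$ on the unit ball of $\mathbb R^d$, with a loss polynomial in $d$ and an exponent independent of $d$. For example, every such extension of the Cramér distance is at least $c\,d^{-5/2}W_1^3$. We also find the optimal statistical trade-off. For $d\ge3$, the best one-dimensional accuracy that such a divergence can resolve above its $n$-sample noise is $\Theta(n^{-1/d}/\min\{d,\log n\})$. The lower bounds assume no symmetry, smoothness or kernel structure.

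## 1 Introduction

Distributional reinforcement learning fits the law of the return by minimizing a divergence to a bootstrapped target (Bellemare et al., 2017a). Two properties justify this procedure. Contraction of the Bellman operator keeps errors from accumulating. Unbiased sample gradients ensure that training on one successor at a time optimizes the intended objective. For scalar returns, the Cramér distance has both properties and is easy to estimate (Bellemare et al., 2017b).

For vector returns discounted by matrices, Debes and Tuytelaars (2026a) found that the natural extensions each keep only one property. Uniform slicing is unbiased but can expand under a matrix of norm below one. Max-slicing contracts but is biased. They left open whether some divergence is unbiased, contracts under a norm bound on the discount alone, and has tractable estimators with rates that scale well with dimension.

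A fast rate is useful only if the divergence also detects errors, since any divergence can be made small by rescaling or heavy smoothing. We therefore measure each divergence against its own sensitivity in the simplest case, that of laws on a line.

**Contributions.** We prove that an unbiased contractive divergence that detects errors on a line must detect errors in the full $d$-dimensional Wasserstein distance (Theorem 1). We determine the best possible trade-off between sensitivity and sample size up to universal constants (Theorem 2). The lower bound has a version for scalar discounts, where it rules out an unbiased contractive substitute for max-slicing. Together these results answer the open question negatively for every divergence that dominates a fixed power of $W_1$ on a line (Corollary 1).

## 2 Background and Related Works

Fix a policy $\pi$ in a Markov decision process (MDP) with rewards in $\mathbb R^d$ and discount matrices $\Gamma(s,a)$. The distributional Bellman operator is

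$$(\mathcal T^\pi\eta)(s,a)=\mathrm{Law}\big(R(s,a)+\Gamma(s,a)X'\big),\qquad X'\sim\eta(S',A'),$$

where $(S',A')$ is the successor pair and the reward is independent of $X'$. For a divergence $D$, put $\overline D(\eta_1,\eta_2)=\sup_{s,a}D(\eta_1(s,a),\eta_2(s,a))$. *Norm-only contraction* means that

$$\overline D(\mathcal T^\pi\eta_1,\mathcal T^\pi\eta_2)\le c(\bar L)\,\overline D(\eta_1,\eta_2),\qquad \bar L=\sup_{s,a}\|\Gamma(s,a)\|_{\rm op},\tag{1}$$

with $c(\bar L)<1$ whenever $\bar L<1$.

### 2.1 Related works

**Unbiased losses.** Unbiasedness is the characteristic property of Bregman divergences, or equivalently of proper scoring rules (Gneiting and Raftery, 2007). Hong et al. (2025) use this class for fitted distributional evaluation. It is well known that such divergences are locally quadratic (see Waghmare and Ziegel, 2025), and our proofs rest on that fact.

**MMD.** Wiltzer et al. (2024) prove multivariate contraction for energy kernels. Debes and Tuytelaars (2026c) characterize the kernels that contract under scalar discounts, and study empirically a trade-off between contraction speed and test power. Ramdas et al. (2015) pointed out that a dimension-free estimation rate does not imply discriminative power. Vayer and Gribonval (2023) showed that an MMD controls Wasserstein distances between general laws only with an exponent that decays with $d$.

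**Sliced distances.** Sliced and max-sliced distances have dimension-free rates (Nadjahi et al., 2020; Boedihardjo, 2024). They achieve this by being far weaker than $W_1$. On the unit ball, $W_1\le C_d\,\mathrm{MSW}_1^{2/(d+2)}$ (Bobkov and Götze, 2024), and the exponent is optimal (Niles-Weed and Shkrob, 2026).

**Smoothed divergences.** Our example of sharpness integrates a Gaussian-smoothed Kullback–Leibler divergence over noise levels. This type of divergence comes from generative modeling (Zhang et al., 2020; Luo et al., 2023). We bound its sampling error by the $\chi^2$ method of Goldfeld et al. (2020). Haußmann and Kandemir (2026) use the fact that a scalar Bellman update rescales the noise level.

*Synthesis.* These works analyze particular families of divergences. To our knowledge, no earlier result constrains all unbiased contractive divergences.

## 3 Unbiased Contractive Divergences and Their Resolution

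### 3.1 The two conditions

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$ and $\mathcal P$ the set of probability laws on $B$. A *divergence* is a map $D:\mathcal P\times\mathcal P\to[0,\infty)$ that vanishes exactly on the diagonal. Its first argument is the target and its second is the model. We write $\hat\mu_n$ for the empirical law of $n$ independent samples from $\mu$.

**(U)** *Unbiasedness.* For some $m\ge1$ and all $\mu,\nu,\nu'\in\mathcal P$,
$$\mathbb E\big[D(\hat\mu_m,\nu)-D(\hat\mu_m,\nu')\big]=D(\mu,\nu)-D(\mu,\nu').$$

This is the gradient identity $\mathbb E\nabla_\phi D(\hat\mu_m,\nu_\phi)=\nabla_\phi D(\mu,\nu_\phi)$ integrated along a path from $\nu'$ to $\nu$. In this form it requires no differentiability.

**(A)** *Anisotropic nonexpansion.* $\mathcal T^\pi$ is nonexpansive in $\overline D$ for every finite MDP with $\bar L\le\frac12$ and rewards of norm at most $\frac12$.

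Such an operator preserves $\mathcal P$. Condition (A) is weaker than (1). It is also unchanged by increasing transformations of $D$, so it covers a loss that is a power of a contractive metric.

One of our results needs less. Let $\mathsf S$ denote push-forward by $x\mapsto\gamma x$.

**(A₀)** *Isotropic nonexpansion.* For some $\gamma\in[\frac12,1]$, all $t\in[0,1]$ and all $\alpha,\beta,\lambda\in\mathcal P$,
$$D\big(\mathsf S(t\alpha+(1-t)\lambda),\ \mathsf S(t\beta+(1-t)\lambda)\big)\le D(\alpha,\beta).$$

This follows from (A), or from contraction under a single scalar discount $\gamma\ge\frac12$ (Lemma A.1). With $\gamma=1$ it holds for every jointly convex divergence, including every squared MMD.

### 3.2 Resolution and sampling error

Let $\mathrm{MSW}_1(\alpha,\beta)$ be the largest $W_1$ distance between the projections of $\alpha$ and $\beta$ onto a unit direction.

**Definition 1.** The *line resolution*, *max-sliced resolution* and *sampling error* of $D$ are

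$$\begin{aligned}
\omega(\epsilon)&=\sup\{W_1(\alpha,\beta):\ \alpha,\beta\text{ supported on }[-1,1]e_1,\ D(\alpha,\beta)\le\epsilon\},\\
\omega^*(\epsilon)&=\sup\{\mathrm{MSW}_1(\alpha,\beta):\ \alpha,\beta\in\mathcal P,\ D(\alpha,\beta)\le\epsilon\},\\
r(n)&=\sup_{\mu\in\mathcal P}\mathbb E\,D(\hat\mu_n,\mu).
\end{aligned}$$

Thus $\omega(r(n))$ is the largest error in a scalar return law that $D$ scores no higher than worst-case $n$-sample noise. Unlike $r(n)$, it does not change when $D$ is multiplied by a constant. Under (A) we have $\omega\le\omega^*\le2\omega$ (Lemma A.1).

## 4 Theoretical Results

**Standing notation.** The letters $c$ and $C$ denote positive universal constants that may change between occurrences. They do not depend on $D$, $d$ or $n$.

We address three questions about divergences that satisfy (U) and (A).

1. **Comparison with Wasserstein:** can they be much weaker than $W_1$, as sliced divergences are?
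2. **Sample complexity:** how small can $\omega(r(n))$ be?
3. **Estimators and particle critics:** can a better estimator or a better placement of particles help?

### 4.1 Comparison with Wasserstein

The following theorem is our main result. It is proved in Appendices B and C.

**Theorem 1 (A line determines the strength of the divergence).** *Let $d\ge2$ and let $D$ satisfy (U) and (A). For $\mu,\nu\in\mathcal P$, put $w=\omega(D(\mu,\nu))$.*

*(a) We always have*
$$W_1(\mu,\nu)\le C\,d^{5/6}\,w^{2/3}.$$

*(b) If $\mu$ and $\nu$ are supported on a common affine hyperplane, then*
$$W_1(\mu,\nu)\le C\,d\,w\log(4/w).$$

Part (b) applies to all pairs in $\mathbb R^d$ whenever $D$ extends to $\mathbb R^{d+1}$ with the two properties. It is sharp up to the logarithm (Appendix D.3).

Condition (U) is essential. The distance $\mathrm{MSW}_1$ satisfies (A) and has $\omega(\epsilon)\le\epsilon$, yet its optimal exponent in (a) is $2/(d+2)$.

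**Idea of the proof.** Let $\widehat h$ be the Fourier transform of $h=\mu-\nu$. Controlling all slices bounds each entry of the Toeplitz matrix $\widehat h(\xi-\xi')$. We obtain the same matrix by applying a shear discount indexed by $\xi$ and then testing a slice indexed by $\xi'$. Because an unbiased divergence is locally quadratic, this factors the matrix through a Hilbert space. A Toeplitz matrix with a bounded factorization consists of the Fourier coefficients of a measure of bounded total variation (Bennett, 1977). A finite version of that argument bounds the total variation of $h$ at each scale, and hence bounds $W_1$.

### 4.2 Sample complexity

For $n\ge2$, put
$$\varrho(n,d)=\frac{n^{-1/d}}{\min\{d,\log n\}}.$$
The next theorem is proved in Appendix D.

**Theorem 2 (Optimal trade-off).**

*(a) If $D$ satisfies (U) and (A₀), then $\omega^*(r(n))\ge c\,\varrho(n,d)$. If $D$ satisfies (U) and (A), then*
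$$\omega(r(n))\ge c\,\varrho(n,d).$$

*(b) For each $d\ge3$ and $n\ge2$, some divergence satisfies (U), satisfies (1) with $c(\bar L)=\bar L$, and has $\omega(r(n))\le\omega^*(r(n))\le C\varrho(n,d)$.*

In fixed dimension, the optimal exponent is therefore the Wasserstein exponent $1/d$. When $d\ge\log n$, the optimal accuracy is of order $1/\log n$.

The first statement in (a) involves no matrix discounts. Debes and Tuytelaars (2026a) cautioned that refinements of uniform slicing may bring back gradient bias. Under (A₀), the theorem shows that bias is unavoidable for a refinement with both the sensitivity and the rate of max-slicing.

### 4.3 Estimators and particle critics

The two corollaries below are proved in Appendix E.

**Corollary 1 (Negative answer to the open question).** *Let $d\ge2$ and let $D$ satisfy (U) and (A). Suppose that $D\ge c_0W_1^p$ for laws on $[-1,1]e_1$, where $c_0,p>0$. Then:*

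1. *$D(\mu,\nu)\ge c_0\big(c\,d^{-5/4}W_1(\mu,\nu)^{3/2}\big)^p$ for all $\mu,\nu\in\mathcal P$.*
2. *$r(n)\ge c_0\,(c\,n^{-1/d}/d)^p$ for $n\ge2$.*
3. *If $\mu$ is uniform on $B$ and $\nu$ has at most $n$ atoms, with any locations and weights, then $D(\mu,\nu)\ge c_0(c\,d^{-5/4}n^{-3/(2d)})^p$.*
4. *For every estimator of $D(\alpha,\beta)$ from $n$ samples of each law, there is a pair on which it errs by at least $\frac12c_0(c\,d^{-5/4}n^{-3/d})^p$ with probability at least $\frac14$.*

If $p$ is fixed and $c_0\ge1/\mathrm{poly}(d)$, the bounds in items 2–4 remain at least $1/\mathrm{poly}(d)$ for all $n\le2^d$. Item 4 holds whatever the running time of the estimator.

Without a sensitivity assumption, a fast rate has the following price.

**Corollary 2 (Fast rates imply exponential insensitivity).** *Let $D$ satisfy (U) and (A), and suppose that $r(n)\le Mn^{-b}$ for all $n$. Then there are laws $\alpha,\beta$ on $[-1,1]e_1$ with*
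$$W_1(\alpha,\beta)\ge c/d\qquad\text{and}\qquad D(\alpha,\beta)\le M2^{-bd}.$$

This case does occur: heavy smoothing gives $r(n)\le C/n$ in every dimension (Appendix D.3). Some sensitivity assumption is therefore necessary in Corollary 1.

### 4.4 Instantiations

The Cramér distance $\mathbf C_2=\int(F_\alpha-F_\beta)^2$ satisfies $\mathbf C_2\ge W_1^2/2$ on $[-1,1]$, by Cauchy–Schwarz. Hence any divergence with (U) and (A) that is at least $\mathbf C_2$ on the segment satisfies
$$D\ge c\,d^{-5/2}\,W_1^3,\qquad r(n)\ge c\,d^{-2}n^{-2/d}.$$

The table shows that either condition alone is compatible with a rate of essentially $n^{-1/2}$ (see Appendix E).

| Divergence | (U) | (A) | $\omega(r(n))$ |
|---|---|---|---|
| Sliced Cramér | yes | no | $O(n^{-1/2})$ |
| Max-sliced $W_1$ | no | yes | $O(\sqrt{d\log n/n})$ |
| Best divergence with both ($d\ge3$) | yes | yes | $\Theta(n^{-1/d}/\min\{d,\log n\})$ |

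## 5 Discussion and Open Question

Our bounds limit divergences, and the guarantees that follow from a small loss. They are not lower bounds for policy evaluation itself. They leave room for training with one divergence while analyzing convergence in a very different one. They also leave room for losses tailored to a restricted family of discounts. Theorem 1 uses shears and projections, which can occur when the discount contains Jacobians of the dynamics, as in Debes and Tuytelaars (2026b).

We do not know whether the exponent $2/3$ in Theorem 1(a) is optimal. Does the bound in part (b) hold for all pairs, without a spare dimension?

## 6 Conclusion

Slicing gains its statistical efficiency by being sensitive on lines while remaining much weaker than the Wasserstein distance. An unbiased, norm-only contractive divergence cannot behave in this way. In high dimension, a loss must give up one of unbiasedness, norm-only contraction, one-dimensional sensitivity and a dimension-free rate.

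## Appendix overview

Appendix A derives elementary consequences of (U) and (A). Appendix B proves the factorization lemma behind both lower bounds. Appendices C and D prove Theorems 1 and 2. Appendix E treats the corollaries and the table.

For a signed measure $g$ we write $\widehat g(\zeta)=\int e^{i\zeta\cdot x}g(dx)$. The dot product is bilinear, also on complex vectors.

## A Consequences of the two conditions

**Lemma A.1.** *Condition (A) implies (A₀) with $\gamma=\frac12$, and it implies $\omega\le\omega^*\le2\omega$. Moreover, if $\|\Gamma\|_{\rm op}\le\frac12$ and $\rho$ is a law on $\frac12B$, then*
$$D(\rho*\Gamma_\#\alpha,\ \rho*\Gamma_\#\beta)\le D(\alpha,\beta).\tag{2}$$

*Proof.* Take one action and three states. State 0 has reward law $\rho$ and discount $\Gamma$, and moves to states 1 and 2 with probabilities $t$ and $1-t$. Those two states are absorbing, with zero reward and discount $\Gamma$. Let $\eta_1=(\lambda,\alpha,\lambda)$ and $\eta_2=(\lambda,\beta,\lambda)$, so that $\overline D(\eta_1,\eta_2)=D(\alpha,\beta)$.

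Apply nonexpansion and read off the result at state 0. The choice $t=1$ gives (2). The choice $\rho=\delta_0$, $\Gamma=\gamma I$ gives (A₀).

For a unit vector $\theta$, (2) with $\rho=\delta_0$ and $\Gamma=\frac12e_1\theta^\top$ gives a pair on the segment with divergence at most $D(\alpha,\beta)$. Its $W_1$ distance is half that of the projections onto $\theta$. Hence $\omega^*\le2\omega$. The inequality $\omega\le\omega^*$ is immediate. ∎

**Lemma A.2.** *Assume (U).*

1. *For all $\nu,\nu'$, the function $D(\cdot,\nu)-D(\cdot,\nu')$ is affine and $D(\cdot,\nu)$ is convex.*
2. *Let $\nu_t=(1-t)\nu_0+t\nu_1$, let $q\ge1$ be an integer, and put $e_j^\pm=D(\nu_{(j\pm1)/q},\nu_{j/q})$. Then*
$$D(\nu_1,\nu_0)=q\,e_0^++\sum_{j=1}^{q-1}(q-j)(e_j^++e_j^-).\tag{3}$$
*The coefficients in (3) sum to $q^2$. Those of the terms $e_j^+$ sum to at least $q^2/2$.*

*Proof.* Put $F=D(\cdot,\nu)-D(\cdot,\nu')$, so that $F(\mu)=\mathbb EF(\hat\mu_m)$. Start from a finitely supported $\mu$ and repeatedly replace the current law by the empirical law of $m$ samples from it. This is a finite Markov chain that is almost surely absorbed at a Dirac mass. It is also a martingale, so it is absorbed at $\delta_x$ with probability $\mu(\{x\})$.

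The expectation of $F$ is constant along the chain, which gives $F(\mu)=\int F(\delta_x)\mu(dx)$. For general $\mu$, apply this formula to $\hat\mu_m$ and take expectations. Thus $F$ is affine. It lies below $D(\cdot,\nu)$ and agrees with it at the arbitrary point $\nu'$, so $D(\cdot,\nu)$ is convex.

Now let $\varphi_j=D(\nu_{j/q},\nu_0)$. Then $\varphi_0=0$ and $\varphi_1=e_0^+$. Affine functions have zero second differences, so $\varphi_{j+1}-2\varphi_j+\varphi_{j-1}=e_j^++e_j^-$. Summing twice gives (3). ∎

## B Factorization through a Hilbert space

**Definition B.1.** Let $\Lambda$ be a finite positive measure on $B$. A signed measure $g$ is *$\epsilon$-cheap under $\Lambda$* if $|g|\le\Lambda$ and, for arbitrarily small $\tau>0$, there are $\alpha,\beta\in\mathcal P$ with
$$\alpha-\beta=\tau g,\qquad\beta\le\Lambda,\qquad D(\alpha,\beta)\le\epsilon\tau^2.$$

**Lemma B.2.** *Assume (U). If $D(\mu,\nu)\le2\epsilon$ and $\mu+\nu\le\Lambda$, then $(\mu-\nu)/2$ is $\epsilon$-cheap under $\Lambda$.*

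*Proof.* Apply (3) with $\nu_0=\nu$ and $\nu_1=\mu$. For every $q$, some $j$ has $e_j^+\le4\epsilon/q^2$. Take $\alpha=\nu_{(j+1)/q}$, $\beta=\nu_{j/q}$ and $\tau=2/q$. ∎

**Lemma B.3 (Factorization).** *Assume (U) and (A₀). Let $\epsilon>0$, let $\Lambda(B)\le8$, and let $g_1,\dots,g_J$ be $\epsilon$-cheap under $\Lambda$. There are vectors $a_j$ and $b_\zeta$, for $\zeta\in\mathbb R^d$, in a common space $\mathbb C^\ell$ such that*
$$\widehat g_j(\zeta)=a_j\cdot b_\zeta,\qquad|a_j|\le18,\qquad|b_\zeta|\le12\,|\zeta|\,\omega^*(\epsilon).$$

*Proof.* **Step 1: A local quadratic form.** Scale $\Lambda$ up so that its mass is 8, and put $\lambda=\Lambda/8$. Let $V$ be the real span of the $g_j$. Each $g\in V$ has total mass zero and a bounded density with respect to $\lambda$. The set $O=\{g\in V:\|dg/d\lambda\|_\infty<\frac12\}$ is open and convex in $V$. By Lemma A.2, the function
$$\psi(g)=D(\mathsf S(\lambda+g),\mathsf S\lambda)$$
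is finite and convex on $O$.

Alexandrov's theorem states that a finite convex function on an open convex subset of a finite-dimensional space has a second-order Taylor expansion at almost every point (Evans and Gariepy, 1992, §6.4). Choose such a point $g_0\in O$ and put $\lambda_0=\lambda+g_0$. Then $\lambda_0\ge\Lambda/16$.

The function $g\mapsto D(\mathsf S(\lambda_0+g),\mathsf S\lambda_0)$ differs from $\psi(g_0+g)$ by an affine function. It is nonnegative and vanishes at 0. Hence there is a positive semidefinite quadratic form $H$ on $V$ with
$$D(\mathsf S(\lambda_0+\tau g),\mathsf S\lambda_0)=\tau^2H(g)+o(\tau^2)\qquad(g\in V,\ \tau\to0).\tag{4}$$

**Step 2: Cheap directions have small $H$.** Take $\alpha,\beta,\tau$ as in Definition B.1 for $g_j$. Since $\beta\le16\lambda_0$, there is $\lambda'\in\mathcal P$ with
$$\lambda_0=\tfrac1{16}\beta+\tfrac{15}{16}\lambda',\qquad\lambda_0+\tfrac\tau{16}g_j=\tfrac1{16}\alpha+\tfrac{15}{16}\lambda'.$$
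By (A₀), $D(\mathsf S(\lambda_0+\tau g_j/16),\mathsf S\lambda_0)\le\epsilon\tau^2$. Letting $\tau\to0$ in (4) gives $H(g_j)\le256\epsilon$.

**Step 3: Directions with small $H$ have small slices.** Let $g\in V$ satisfy $H(g)\le\epsilon$ and $|g|(B)\le1$. Its positive and negative parts $g^\pm$ have a common mass $u\le\frac12$. For $t\in[0,1]$ define
$$\lambda'_t=(1-t)g^-+tg^++(1-u)\delta_0,\qquad\nu_t=\mathsf S\big(\tfrac12\mathsf S\lambda_0+\tfrac12\mathsf S\lambda'_t\big).$$
If $t+\tau\in[0,1]$, then
$$\nu_{t+\tau}=\mathsf S\big(\tfrac12\mathsf S(\lambda_0+\tau g)+\tfrac12\mathsf S\lambda'_t\big).$$
So (A₀) and (4) give $D(\nu_{t+\tau},\nu_t)\le\tau^2H(g)+o(\tau^2)$, uniformly in $t$ and for both signs of $\tau$. Insert this into (3) and let $q\to\infty$. We obtain $D(\nu_1,\nu_0)\le H(g)\le\epsilon$, and therefore $\mathrm{MSW}_1(\nu_1,\nu_0)\le\omega^*(\epsilon)$.

Now $\nu_1-\nu_0=\frac12\mathsf S^2g$. The functions $\cos(\zeta\cdot x/\gamma^2)$ and $\sin(\zeta\cdot x/\gamma^2)$ depend on one projection of $x$ and are $4|\zeta|$-Lipschitz. Integrating them against $\nu_1-\nu_0$ gives
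$$|\mathrm{Re}\,\widehat g(\zeta)|,\ |\mathrm{Im}\,\widehat g(\zeta)|\le8|\zeta|\,\omega^*(\epsilon).\tag{5}$$

**Step 4: The Hilbert space.** Give $V$ the Euclidean norm
$$\|g\|^2=H(g)/\epsilon+\int(dg/d\lambda)^2\,d\lambda.$$
By Step 2 and $|g_j|\le8\lambda$, we have $\|g_j\|^2\le256+64<18^2$. If $\|g\|\le1$, then $H(g)\le\epsilon$, and $|g|(B)\le1$ by Cauchy–Schwarz, so (5) holds.

In an orthonormal basis of $V$, let $a_j$ be the coordinate vector of $g_j$. Let $b_\zeta$ be the coefficient vector of the linear map $g\mapsto\widehat g(\zeta)$. By (5), $|b_\zeta|\le8\sqrt2\,|\zeta|\,\omega^*(\epsilon)$. ∎

## C Comparison with Wasserstein

Embed $B$ isometrically in the flat torus $(\mathbb R/2\pi\mathbb Z)^d$. In this section, densities and $L^p$ norms refer to the normalized Haar measure.

We use the Fejér–Korovkin kernel. For an integer $N\ge1$, put
$$u_j=\sqrt{\tfrac2{N+1}}\sin\tfrac{\pi j}{N+1},\qquad\kappa_N(t)=\Big|\sum_{j=1}^Nu_je^{ijt}\Big|^2,\qquad K_N(z)=\prod_{i=1}^d\kappa_N(z_i).$$
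Since $\sum u_j^2=1$, the function $\kappa_N$ is an even probability density with $\kappa_N\le N$. Also $\kappa_1\equiv1$.

The identity $u_{j-1}+u_{j+1}=2u_j\cos\frac\pi{N+1}$ gives $\int\kappa_N(t)\cos t=\cos\frac\pi{N+1}$. Since $t^2\le\frac{\pi^2}2(1-\cos t)$ on $[-\pi,\pi]$, it follows that $\int t^2\kappa_N\le25/N^2$. Thus every 1-Lipschitz function $f$ on the torus satisfies
$$\|f-f*K_N\|_\infty\le5\sqrt d/N.\tag{6}$$

**Lemma C.1.** *In the setting of Theorem 1, let $h=\mu-\nu$. For all $N\ge1$,*
$$\|h*K_N\|_1\le C\sqrt d\,N^{3/2}w.$$
*In case (b), $N^{3/2}$ can be replaced by $N$.*

*Proof.* We may assume that $\epsilon=D(\mu,\nu)>0$. Inequality (2) and Lemma B.3 do not depend on the choice of orthonormal coordinates. Write $z=(z',z_d)$. In case (b), choose coordinates in which $z_d$ is constant on the hyperplane.

**Step 1: A family of Bellman updates.** Choose $R\in\pi\mathbb Z$ with $N\sqrt d\le R\le5N\sqrt d$. For $\xi\in\{-N,\dots,N\}^d$ define
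$$\Gamma_\xi z=\tfrac14\big(z',\ \xi\cdot z/R\big).$$
Since $|\xi|\le R$, we have $\|\Gamma_\xi\|_{\rm op}\le\sqrt2/4$.

Let $\rho$ be the law of $Ye_d$, where $Y$ has density $2(1+\cos4Ry)$ on $[-\frac14,\frac14]$. Because $R\in\pi\mathbb Z$, this is a probability density and $\mathbb Ee^{4iRY}=\frac12$. Put $\mu_\xi=\rho*(\Gamma_\xi)_\#\mu$ and $\nu_\xi=\rho*(\Gamma_\xi)_\#\nu$. By (2), $D(\mu_\xi,\nu_\xi)\le\epsilon$.

**Step 2: One measure dominates all the updates.** For fixed $z\in B$, the last coordinate of $\Gamma_\xi z+Ye_d$ lies in $[-\frac12,\frac12]$ and has Lebesgue density at most 4. The other coordinates do not depend on $\xi$. Hence
$$\mu_\xi+\nu_\xi\le\Lambda:=\big[(z\mapsto z'/4)_\#(\mu+\nu)\big]\otimes4\,\mathrm{Leb}_{[-1/2,1/2]}.$$
This measure is supported in $B$ and has mass 8. By Lemma B.2, every $g_\xi=(\mu_\xi-\nu_\xi)/2$ is $\epsilon$-cheap under $\Lambda$.

**Step 3: A Toeplitz factorization.** For $\xi'\in\{1,\dots,N\}^{d-1}\times\{0\}$, let $\zeta=4Re_d-4\xi'$. Then $|\zeta|\le30N\sqrt d$ and $\Gamma_\xi^\top\zeta=\xi-\xi'$. Therefore
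$$\widehat g_\xi(\zeta)=\tfrac12\,\widehat\rho(\zeta)\,\widehat h(\Gamma_\xi^\top\zeta)=\tfrac14\widehat h(\xi-\xi').$$
Lemma B.3 and $\omega^*\le2\omega$ now give vectors with
$$\widehat h(\xi-\xi')=a_\xi\cdot b'_{\xi'},\qquad|a_\xi|\le18,\qquad|b'_{\xi'}|\le CN\sqrt d\,w.\tag{7}$$

**Step 4: Total variation.** Write
$$U(z)=\prod_{i<d}\sum_{j=1}^Nu_je^{\mathrm ijz_i}=\sum_{\xi'}v_{\xi'}e^{\mathrm i\xi'\cdot z},\qquad U(z)\kappa_N(z_d)=\sum_\xi c_\xi e^{\mathrm i\xi\cdot z},$$
where $\mathrm i$ is the imaginary unit. The coefficients are real, and the indices lie in the ranges used above. By Parseval's identity, $\sum v_{\xi'}^2=1$ and $\sum c_\xi^2=\int\kappa_N^2\le N$.

The kernel $K_N=(U\kappa_N)\overline U$ is even, so (7) gives
$$(h*K_N)(z)=\sum_{\xi,\xi'}c_\xi v_{\xi'}\widehat h(\xi-\xi')e^{-\mathrm i(\xi-\xi')\cdot z}=\Big(\sum_\xi c_\xi a_\xi e^{-\mathrm i\xi\cdot z}\Big)\cdot\Big(\sum_{\xi'}v_{\xi'}b'_{\xi'}e^{\mathrm i\xi'\cdot z}\Big).$$
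By Cauchy–Schwarz and Parseval's identity for vector-valued functions,
$$\|h*K_N\|_1\le\Big(\sum c_\xi^2|a_\xi|^2\Big)^{1/2}\Big(\sum v_{\xi'}^2|b'_{\xi'}|^2\Big)^{1/2}\le C\sqrt N\cdot N\sqrt d\,w.$$

In case (b), $h$ is a product with a Dirac mass in the last coordinate. Replacing the factor $\kappa_N(z_d)$ by 1 then leaves $\|h*K_N\|_1$ unchanged and makes $\sum c_\xi^2=1$. ∎

*Proof of Theorem 1.* Let $f$ be 1-Lipschitz on $B$, and extend it to a 1-Lipschitz function on the torus. Fix $J\ge0$ and put $P_j=K_{2^j}*K_{2^{j+1}}*\dots*K_{2^J}$. Then $P_{j-1}=K_{2^{j-1}}*P_j$. Also $h*P_0=0$, because $P_0\equiv1$. Telescoping gives
$$\int f\,dh=\int(f-f*K_{2^J})\,dh+\sum_{j=1}^J\int(f-f*K_{2^{j-1}})\,(h*P_j).$$
We have $\|h*P_j\|_1\le\|h*K_{2^j}\|_1$. Using (6) and Kantorovich duality,
$$W_1(\mu,\nu)\le10\sqrt d\,\Big(2^{-J}+\sum_{j=1}^J2^{-j}\|h*K_{2^j}\|_1\Big).\tag{8}$$
If $w=0$, Lemma C.1 and $J\to\infty$ give $W_1(\mu,\nu)=0$. Assume from now on that $w>0$.

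For (a), Lemma C.1 bounds (8) by $C\sqrt d\,(2^{-J}+\sqrt d\,w\,2^{J/2})$. If $\sqrt d\,w\le1$, choose $J$ with $2^J\le(\sqrt d\,w)^{-2/3}<2^{J+1}$. The bound becomes $Cd^{5/6}w^{2/3}$. If $\sqrt d\,w>1$, the claim follows from $W_1\le2$.

For (b), the bound is $C\sqrt d\,(2^{-J}+J\sqrt d\,w)$. Take $J=\lceil\log_2(4/w)\rceil$ and recall that $w\le2$. ∎

## D Sample complexity

### D.1 Lower bound

*Proof of Theorem 2(a).* Put $\epsilon=r(n)>0$. The claim is trivial if $\epsilon=\infty$, so assume that it is finite.

**Step 1: A grid.** Let $k=\min\{d,\lceil\log_2(2n)\rceil\}$, and let $N$ be the smallest positive even integer with $N^k\ge2n$. Then $N\le4n^{1/d}$, so $Nk\le C/\varrho(n,d)$.

Let $\mu$ be uniform on the points $j/(N\sqrt k)$, for $j\in\{0,\dots,N-1\}^k$, placed in the first $k$ coordinates. For $l$ in the same index set, put $\zeta_l=2\pi\sqrt k\,l$. The functions $e^{i\zeta_l\cdot x}$ restrict on the grid to the characters of $(\mathbb Z/N\mathbb Z)^k$, and $|\zeta_l|\le2\pi Nk$.

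**Step 2: Random halves are cheap.** We compare sampling with and without replacement, as in Hoeffding (1963). Draw $n$ samples from $\mu$. Then choose $E$ uniformly among the subsets of the grid of size $N^k/2$ that contain them. Let $\mu_E$ be uniform on $E$.

By permutation symmetry, $E$ is a uniformly random half of the grid and $\mathbb E[\hat\mu_n\mid E]=\mu_E$. Convexity gives $\mathbb ED(\mu_E,\mu)\le\epsilon$. Call $E$ *good* if $D(\mu_E,\mu)\le2\epsilon$. This has probability at least $\frac12$.

Put $g_E=(\mu_E-\mu)/2$. For good $E$, Lemma B.2 shows that $g_E$ is $\epsilon$-cheap under $3\mu$. Lemma B.3 then gives, for all good $E$,
$$\widehat g_E(\zeta_l)=a_E\cdot b_l,\qquad|a_E|\le18,\qquad|b_l|\le b:=24\pi Nk\,\omega^*(\epsilon).$$

**Step 3: Orthogonality.** Each atom of $g_E$ has weight $\pm1/(2N^k)$. Parseval's identity gives $\sum_l|\widehat g_E(\zeta_l)|^2=\frac14$ for every $E$. Put
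$$Z_E=\sum_l\overline{\widehat g_E(\zeta_l)}\,b_l.$$
For good $E$ we have $a_E\cdot Z_E=\frac14$, so $|Z_E|\ge1/72$.

The law of $E$ is invariant under cyclic shifts of the grid. Hence $\mathbb E[\widehat g_E(\zeta_l)\overline{\widehat g_E(\zeta_{l'})}]=0$ for $l\ne l'$, and
$$\frac1{2\cdot72^2}\le\mathbb E|Z_E|^2=\sum_l\mathbb E|\widehat g_E(\zeta_l)|^2\,|b_l|^2\le\frac{b^2}4.$$
Thus $\omega^*(\epsilon)\ge c/(Nk)\ge c\,\varrho(n,d)$. Under (A), Lemma A.1 gives the same bound for $\omega$. ∎

### D.2 Upper bound

For an integer $k\ge3$, put $p=1+k/2$ and $G_s=\mathcal N(0,s^2I_d/k)$. Write $\mathrm{KL}_s(\mu,\nu)=\mathrm{KL}(\mu*G_s\,\|\,\nu*G_s)$. For compactly supported laws define
$$D_k(\mu,\nu)=\int_0^\infty\mathrm{KL}_s(\mu,\nu)\,v(s)\,ds,\qquad v(s)=p\min\{s,1\}^{p-1}.\tag{9}$$

**Lemma D.1.** *$D_k$ is a divergence. It satisfies (U), and it satisfies (1) with $c(\bar L)=\bar L$.*

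*Proof.* Joint convexity of KL gives $\mathrm{KL}_s\le k\Delta^2/(2s^2)$, where $\Delta$ is the diameter of the union of the supports. In particular, $\mathrm{KL}_s\le2k/s^2$ on $\mathcal P$. Since $p>2$, the integral (9) is finite. It vanishes only if $\mu=\nu$, because Gaussian convolution is injective.

The difference $\mathrm{KL}_s(\mu,\nu)-\mathrm{KL}_s(\mu,\nu')$ is the integral of $\log\frac{d(\nu'*G_s)}{d(\nu*G_s)}$ against $\mu*G_s$. It is thus linear in $\mu$ and bounded by $2k/s^2$. Fubini's theorem gives (U).

Let $\|\Gamma\|_{\rm op}\le L$ with $0<L\le1$. We can turn a sample of $\mu*G_{s/L}$ into a sample of $\rho*\Gamma_\#\mu*G_s$ as follows: apply $\Gamma$, add a sample of $\rho$, and add Gaussian noise with covariance $\frac{s^2}k(I-\Gamma\Gamma^\top/L^2)$. By data processing and monotonicity of $v$,
$$D_k(\rho*\Gamma_\#\mu,\rho*\Gamma_\#\nu)\le L\int_0^\infty\mathrm{KL}_s(\mu,\nu)\,v(Ls)\,ds\le L\,D_k(\mu,\nu).$$
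Joint convexity handles the mixture over successors. ∎

**Lemma D.2.** *The line resolution of $D_k$ satisfies $\omega(\sigma^p)\le C\sigma/k$ for $0<\sigma\le\frac12$.*

*Proof.* Let $\alpha,\beta$ be laws on the segment with $D_k(\alpha,\beta)\le\sigma^p$. Put $h=\alpha-\beta$ and work on the real line. Since $\mathrm{KL}_s$ is nonincreasing in $s$, we have $s^p\,\mathrm{KL}_s\le\sigma^p$ for $s\le1$. Pinsker's inequality gives
$$\|h*G_s\|_{L^1(\mathbb R)}\le\sqrt2\,(\sigma/s)^{p/2}\qquad(0<s\le1).$$

Extend a 1-Lipschitz function $f$ on $[-1,1]$ to a $2\pi$-periodic 1-Lipschitz function. Put $f_j=f*\kappa_{2^j}$, so that $f_0$ is constant. By (6), $Q_j=f_j-f_{j-1}$ is a trigonometric polynomial of degree below $2^j$ with $\|Q_j\|_\infty\le15\cdot2^{-j}$.

Let $s_j=\min\{1,k2^{-j-1}\}$ and
$$\widetilde Q_j=\sum_{m\ge0}\frac1{m!}\Big(-\frac{s_j^2}{2k}\Big)^mQ_j^{(2m)}.$$
Checking each Fourier mode shows that $\widetilde Q_j*G_{s_j}=Q_j$. Bernstein's inequality states that $\|Q'\|_\infty\le N\|Q\|_\infty$ for trigonometric polynomials of degree at most $N$ (DeVore and Lorentz, 1993, Ch. 4). It gives $\|\widetilde Q_j\|_\infty\le e^{k/8}\|Q_j\|_\infty$. With $b=p/2-1=(k-2)/4\ge\frac14$, we conclude that
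$$\Big|\int Q_j\,dh\Big|\le Ce^{k/8}\,\frac{\sigma2^{-j}}{s_j}\Big(\frac\sigma{s_j}\Big)^b.$$

Let $J\ge0$ be the largest integer with $2^J\le k/(4\sigma)$, and sum over $1\le j\le J$.

- If $s_j=1$, the term is at most $Ce^{k/8}2^{-b}\sigma2^{-j}$.
- If $s_j<1$, then $2^{-j}/s_j=2/k$ and $\sigma/s_j\le2^{-1-(J-j)}$. These terms are bounded by a geometric series with ratio $2^{-b}\le2^{-1/4}$.

The total is at most $Ce^{k/8}2^{-b}\sigma\le C(e/4)^{k/8}\sigma\le C\sigma/k$. Finally, $|\int(f-f_J)\,dh|\le10\cdot2^{-J}\le80\sigma/k$. ∎

*Proof of Theorem 2(b).* By Lemmas A.1 and D.1, it suffices to bound $\omega(r(n))$ for a suitable $D_k$.

**Step 1: Sampling error at one noise level.** Let $\phi_s$ be the density of $G_s$, let $X\sim\mu\in\mathcal P$, and put
$$I(s)=\mathbb E\,\chi^2(\delta_X*G_s\,\|\,\mu*G_s)=\int\frac{\mathbb E\,\phi_s(y-X)^2}{\mathbb E\,\phi_s(y-X)}\,dy-1.$$
Independence gives $\mathbb E\chi^2(\hat\mu_n*G_s\|\mu*G_s)=I(s)/n$. By $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality,
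$$\mathbb E\,\mathrm{KL}_s(\hat\mu_n,\mu)\le\log(1+I(s)/n).$$

Convexity of $\chi^2$ and its formula for two Gaussians give $I(s)\le e^{4k/s^2}-1$. For $s\ge1$ this is at most $e^{4k}/s^2$. The range $s\ge1$ therefore contributes at most $pe^{4k}/n$ to $r(n)$.

Suppose now that $k=d$ and $s\le1$. If $z$ is the distance from $y$ to $B$, then $|y|^2\le(1+z)^2\le(1+s^2)(1+z^2/s^2)$. Hence $z^2/s^2\ge|y|^2/(1+s^2)-1$, and
$$I(s)\le\int\sup_{x\in B}\phi_s(y-x)\,dy\le\Big(\frac{e(1+s^2)}{s^2}\Big)^{d/2}\le(3/s)^d.$$

**Step 2: The case $n\ge200^d$.** Take $k=d$, so that $\frac12<p/d\le\frac56$. Integration by parts gives
$$\int_0^\infty pt^{p-1}\log(1+t^{-d})\,dt=\int_0^\infty\frac{d\,t^{p-1}}{1+t^d}\,dt=\frac\pi{\sin(\pi p/d)}\le2\pi.$$
Since $e^4n^{-1/d}\le1$ and $p\le d$, we obtain
$$r(n)\le2\pi(3n^{-1/d})^p+p\,(e^4n^{-1/d})^p\le(100\,n^{-1/d})^p.$$
Lemma D.2 with $\sigma=100n^{-1/d}\le\frac12$ gives $\omega(r(n))\le Cn^{-1/d}/d$.

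**Step 3: The case $n<200^d$.** Here $\varrho(n,d)\ge1/(200\log n)$. Since $\omega\le2$, we may assume that $n$ exceeds a large universal constant. Take $k=\lfloor(\log n)/65\rfloor$. Use $\mathrm{KL}_s\le2k/s^2$ for $s\le\frac14$, and $I(s)\le e^{64k}$ for $\frac14\le s\le1$. Then
$$r(n)\le160k\,4^{-p}+\frac{e^{64k}+pe^{4k}}n\le160k\,4^{-p}+(1+p)e^{-k}\le2^{-p},$$
where the last inequality holds for large $k$. Lemma D.2 with $\sigma=\frac12$ gives $\omega(r(n))\le C/\log n$. ∎

### D.3 Two consequences of the construction

**The factor $d$ in Theorem 1(b).** Let $\mu$ be uniform on $B$ and let $\nu$ have at most $n$ atoms. Balls of radius $(2n)^{-1/d}$ around the atoms cover at most half the mass of $\mu$. Therefore
$$W_1(\mu,\nu)\ge\tfrac14n^{-1/d}.\tag{10}$$

For $d\ge3$, consider $D_k$ with $k=d$ on $\mathbb R^{d+1}$. Its restriction to $\mathbb R^d\times\{0\}$ is $D_d$ on $\mathbb R^d$. For $n\ge200^d$, Step 2 above gives a realization of $\hat\mu_n$ with $w=\omega(D_d(\hat\mu_n,\mu))\le Cn^{-1/d}/d$. By (10), this pair on a hyperplane has $W_1\ge c\,d\,w$.

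**A fast but insensitive divergence.** Take $k=3$ and restrict the integral (9) to $s\ge1$. The weight is still nondecreasing, so the proof of Lemma D.1 applies. Step 1 above gives $r(n)\le C/n$ in every dimension.

## E Corollaries and instantiations

*Proof of Corollary 1.* The hypothesis gives $\omega(\epsilon)\le(\epsilon/c_0)^{1/p}$. Items 1 and 2 follow from Theorems 1(a) and 2(a). Item 3 follows from item 1 and (10).

Item 4 uses the standard birthday argument. Let $\beta=\mu$ be uniform on $B$, and compare two experiments.

- In the first, $\alpha=\mu$, so $D(\alpha,\beta)=0$.
- In the second, $\alpha$ is a random empirical law $\hat\mu_{n^2}$. By item 1 and (10), every realization has $D(\alpha,\beta)\ge\Delta:=c_0(c\,d^{-5/4}n^{-3/d})^p$.

In the second experiment, the $n$ observations from $\alpha$ use distinct sample indices with probability at least $\frac12$. Conditionally on this event they are independent with law $\mu$. The laws of the data in the two experiments are thus within total variation distance $\frac12$. Consequently, the test that thresholds the estimator at $\Delta/2$ errs with probability at least $\frac14$ in one of them. If this is the second experiment, fix a realization of $\alpha$ for which the same holds. ∎

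*Proof of Corollary 2.* Apply Theorem 2(a) with $n=2^d$, and note that $\varrho(2^d,d)\ge1/(2d)$. ∎

**The table in Section 4.4.** The entries for (U) and (A) in the first two rows are from Debes and Tuytelaars (2026a). So is the bound $r(n)=O(\sqrt{d\log n/n})$ for $\mathrm{MSW}_1$, for which $\omega(\epsilon)\le\epsilon$.

The sliced Cramér divergence equals
$$m_d\big(\mathbb E|X-Y|-\tfrac12\mathbb E|X-X'|-\tfrac12\mathbb E|Y-Y'|\big),$$
where $X,X'\sim\mu$ and $Y,Y'\sim\nu$ are independent and $m_d=\mathbb E|\theta_1|$ for a uniform unit vector $\theta$. Its expected value between $\hat\mu_n$ and $\mu$ is $m_d\,\mathbb E|X-X'|/(2n)\le m_d/n$. On the segment it equals $m_d\mathbf C_2\ge m_dW_1^2/2$. Hence $\omega(r(n))\le\sqrt{2/n}$.
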